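# A short proof of the tracking theorem for a signal and its derivatives in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a signal of Hölder smoothness $\beta$ observed in small Gaussian white noise, Chow, Khasminskii and Liptser showed that a linear on-line filter with any stable gain tracks the signal and its derivatives at the minimax rates, outside an initial boundary layer. We give a short, self-contained proof for all $\beta>0$. The filter is compared with the Taylor polynomial of the signal at the time of estimation, and the risk bound is read off from one linear equation. The same equation determines the leading-order width of this filter's boundary layer when the initial value of the signal is unknown.

**Keywords:** Gaussian white noise; On-line tracking; Hölder class; Taylor polynomial; Boundary layer.

## 1 Introduction and Main Result

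Suppose that a deterministic signal $S(t)$, $t\ge0$, is observed through

$$
dX_t=S(t)\,dt+\varepsilon\,dW_t,\qquad X_0=0, \tag{1.1}
$$

where $W$ is a standard Wiener process and $0<\varepsilon<1$. Fix an integer $k\ge1$ and numbers $0<\alpha\le1$, $\ell>0$, $c\ge0$. The class $\Sigma^{k,\alpha}(\ell)$ consists of the $k-1$ times differentiable signals such that

(i) $\sum_{j=0}^{k-1}|S^{(j)}(0)|\le c$;

(ii) $|S^{(k-1)}(t')-S^{(k-1)}(t)|\le\ell\,|t'-t|^\alpha$ for all $t,t'\ge0$.

Throughout,

$$
\beta=k-1+\alpha,\qquad h=\varepsilon^{2/(2\beta+1)},\qquad\text{so that}\quad \varepsilon=h^{\beta+1/2}.
$$

By the results of Ibragimov and Khasminskii [1], [2], the minimax rate for estimating $S^{(j)}(t)$ in this class is $h^{\beta-j}$, and kernel estimators attain it. Chow, Khasminskii and Liptser [3] obtained the same rates with the recursive filter

$$
d\widehat S^{(j)}(t)=\widehat S^{(j+1)}(t)\,dt+\frac{q_{j+1}}{h^{j+1}}\big(dX_t-\widehat S^{(0)}(t)\,dt\big),\qquad j=0,\dots,k-1, \tag{1.2}
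$$

where $\widehat S^{(k)}\equiv0$. The initial values $\widehat S^{(j)}(0)=S_\circ^{(j)}$ are arbitrary constants independent of $\varepsilon$. The gain $\mathcal Q=(q_1,\dots,q_k)^T$ is taken from the set $\mathcal B$ of real vectors for which all roots of

$$
p(x)=x^k+q_1x^{k-1}+\dots+q_k
$$

have negative real parts. We write $-\lambda^\circ$ for the largest of these real parts. The normalized risk of the filter is

$$
\rho_\varepsilon(t,S)=E\sum_{j=0}^{k-1}\Big[\frac{\widehat S^{(j)}(t)-S^{(j)}(t)}{\varepsilon^{2(\beta-j)/(2\beta+1)}}\Big]^2 .
$$

Our purpose is to give a simpler proof of the main theorem of [3].

**Theorem 1.1** (Chow, Khasminskii and Liptser). *For every $\mathcal Q\in\mathcal B$ there are constants $L$, $v$, $m$, depending only on $\mathcal Q$, such that for all $S\in\Sigma^{k,\alpha}(\ell)$ and all*

$$
t>\Delta^\varepsilon=L\,\varepsilon^{2/(2\beta+1)}\log(1/\varepsilon)
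$$

*the filter (1.2) satisfies*

$$
\rho_\varepsilon(t,S)\le C^\circ(\mathcal Q)+O(\varepsilon^2),\qquad C^\circ(\mathcal Q)=v+\ell^2m^2. \tag{1.3}
$$

*The remainder is uniform in $t$ and $S$.*

In [3] the remainder is stated as $o(\varepsilon)$. There, as here, the class is regarded as fixed and $C^\circ(\mathcal Q)$ involves $\ell$.

The proof in [3] starts from the equations for the errors $\widehat S^{(j)}-S^{(j)}$. The last of these is driven by the increments of $S^{(k-1)}$, which need not be absolutely continuous when $\alpha<1$. After a change of time, the system is therefore split into three integral equations. The one for the bias is solved with its forcing term left undifferentiated. Its solution is then re-centered at the current time and bounded with the help of a second matrix estimate.

For $\alpha=1$ this difficulty is absent, and differential inequalities for second moments can be used; see [3, Section 4] and [6, Appendix B]. Those arguments need a bounded $k$-th derivative. A discrete-time version of the theorem was obtained in [4] and developed in [5]; as stated in [5], it requires distinct roots of $p$. In control theory, (1.2) is known as a high-gain observer, and error bounds for bounded noise and a bounded $k$-th derivative are given in [7].

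The proof below never writes an equation for the errors. It compares the filter with one polynomial, so the signal enters only as an ordinary input through the observation. This removes the equation with rough forcing, the re-centering, the second matrix estimate and the time change of $W$. All $k$, all $\alpha$ and multiple roots are covered at once.

The ingredients are classical. Exponential stability, the Itô isometry and the division into transient, bias and noise are used in [3] too. Subtracting a Taylor polynomial is the standard way to bound the bias of a linear estimator that reproduces polynomials; see, for example, [1] and [8]. The ability of filters like (1.2) to follow polynomials is also well known; see [9]. Our contribution is to make this subtraction inside the filter equations, where no moment conditions on a kernel have to be checked. We know of no earlier proof of Theorem 1.1 along these lines.

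Section 2 motivates the comparison, and Section 3 contains the whole proof. In Section 4, which the proof does not need, we find the width of the boundary layer.

## 2 Heuristic Choice of Reference Trajectory

Let $P$ be a polynomial of degree less than $k$. If $dX_t=P(t)\,dt$, then $(P,P',\dots,P^{(k-1)})$ solves (1.2) exactly, since the correction term vanishes and $P^{(k)}=0$. By linearity, for any other observation the difference between the filter and this vector is again a solution of (1.2), with input

$$
(S-P)\,dt+\varepsilon\,dW_t .
$$

We are free to choose a different $P$ for each time $t$. For the Taylor polynomial of $S$ at $t$, the difference at that one time is exactly the estimation error.

The filter has memory of order $h$. Over such an interval, $S-P$ is of order $h^\beta$, and the averaged noise is of order $\varepsilon h^{-1/2}=h^\beta$. This accounts for the rates in (1.3).

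## 3 Proof of Theorem 1.1

Vectors are indexed by $j=0,\dots,k-1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Define the $k\times k$ matrix $B$ by

$$
(By)_j=y_{j+1}-q_{j+1}y_0,\qquad\text{where } y_k=0 .
$$

**Lemma 3.1.** *For $0<\lambda<\lambda^\circ$ there is $M=M(\mathcal Q,\lambda)$ such that*

$$
(1+u)^k\,\|e^{uB}\|\le Me^{-\lambda u},\qquad u\ge0. \tag{3.1}
$$

**Proof.** If $By=xy$ with $y\ne0$, then $y_{j+1}=xy_j+q_{j+1}y_0$ for each $j$. Hence $y_0\neq0$ and $0=y_k=p(x)y_0$. So every eigenvalue $x$ has real part at most $-\lambda^\circ$. The entries of $e^{uB}$ are linear combinations of functions $u^re^{xu}$, and (3.1) follows. □

Put $K(u)=e^{uB}\mathcal Q$. By (3.1), the constants

$$
v=\int_0^\infty|K(u)|^2\,du,\qquad m=\int_0^\infty(1+u)^k|K(u)|\,du
$$

are finite.

**1. Comparison with the Taylor polynomial.** Fix $t>0$. Let $P$ be the Taylor polynomial of order $k-1$ of $S$ at $t$, and let $R=S-P$. Then $R^{(j)}(t)=0$ for $j<k$, and $R^{(k-1)}(s)=S^{(k-1)}(s)-S^{(k-1)}(t)$. Integrating (ii) repeatedly from $s$ to $t$ gives

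$$
|R^{(j)}(s)|\le\ell\,(t-s)^{\beta-j},\qquad 0\le s\le t,\quad j=0,\dots,k-1. \tag{3.2}
$$

Define the vector $Y(s)$ by

$$
Y_j(s)=h^{j-\beta}\big(\widehat S^{(j)}(s)-P^{(j)}(s)\big),\qquad\text{so that}\quad \rho_\varepsilon(t,S)=E|Y(t)|^2 .
$$

By (1.1), $dX_s-\widehat S^{(0)}ds=(R-h^\beta Y_0)\,ds+h^{\beta+1/2}dW_s$. Since $P^{(k)}=0$, the filter (1.2) becomes

$$
dY=h^{-1}BY\,ds+\mathcal Q\,\big(h^{-1-\beta}R\,ds+h^{-1/2}dW_s\big).
$$

With $\tau=t/h$, variation of constants yields

$$
Y(t)=e^{\tau B}Y(0)+\int_0^\tau K(u)\,\frac{R(t-hu)}{h^\beta}\,du+\frac1{\sqrt h}\int_0^tK\Big(\frac{t-s}h\Big)\,dW_s. \tag{3.3}
$$

**2. The three terms.** The last term of (3.3) has mean zero and, by the Itô isometry, mean square at most $v$. The other two terms are deterministic.

By (3.2), $h^{-\beta}|R(t-hu)|\le\ell u^\beta\le\ell(1+u)^k$. So the middle term has norm at most $\ell m$.

For the first term, write $Y_j(0)=h^{j-\beta}\big(S_\circ^{(j)}-S^{(j)}(0)+R^{(j)}(0)\big)$ and set $c_1=c+\sum_j|S_\circ^{(j)}|+k\ell$. From (i), (3.2) and $h<1$,

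$$
|Y(0)|\le\sum_{j=0}^{k-1}\Big(h^{-\beta}\,|S_\circ^{(j)}-S^{(j)}(0)|+\ell\,\tau^{\beta-j}\Big)\le c_1h^{-\beta}(1+\tau)^k .
$$

By (3.1), the first term has norm at most $Mc_1h^{-\beta}e^{-\lambda\tau}$. Altogether, for every $t>0$,

$$
\rho_\varepsilon(t,S)\le v+\big(\ell m+Mc_1h^{-\beta}e^{-\lambda t/h}\big)^2. \tag{3.4}
$$

Take $\lambda=\lambda^\circ/2$ and $L=3/\lambda$. For $t>\Delta^\varepsilon$ we have $h^{-\beta}e^{-\lambda t/h}\le\varepsilon^{-1}\varepsilon^3=\varepsilon^2$, and (3.4) gives (1.3). □

**Remark 3.2.** Formula (3.3) involves no derivative of $S$. Let $S$ be merely locally integrable, and suppose that for one fixed $t>0$ some polynomial $P$ of degree less than $k$ satisfies $|S(s)-P(s)|\le\ell(t-s)^\beta$ on $[0,t]$. Then (3.3) and the bounds on its last two terms are unchanged. The first term tends to zero as $\varepsilon\to0$, because $|Y(0)|=O(h^{-\beta})$. Hence

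$$
\limsup_{\varepsilon\to0}E|Y(t)|^2\le C^\circ(\mathcal Q).
$$

So the filter estimates $P^{(j)}(t)$ at the rate $h^{\beta-j}$ under a one-sided smoothness condition at the single point $t$. The error equations of [3] are not available for such signals.

## 4 Width of the Boundary Layer

The appendix of [3] shows that every on-line estimator needs a boundary layer of order at least $h$. Its introduction observes that the layer of (1.2) has to be somewhat wider. Formula (3.3) makes this precise. Put

$$
L^*=\frac{2\beta}{(2\beta+1)\lambda^\circ}.
$$

**Theorem 4.1.** *Let $\mathcal Q\in\mathcal B$, $c>0$, $L>0$ and $t_\varepsilon=Lh\log(1/\varepsilon)$.*

*(a) If $L>L^*$, then $\rho_\varepsilon(t,S)\le C^\circ(\mathcal Q)+o(1)$ as $\varepsilon\to0$, uniformly in $t\ge t_\varepsilon$ and $S\in\Sigma^{k,\alpha}(\ell)$.*

*(b) If $L<L^*$, then $\rho_\varepsilon(t_\varepsilon,S)\to\infty$ as $\varepsilon\to0$ for some constant signal $S\in\Sigma^{k,\alpha}(\ell)$.*

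**Proof.** (a) Choose $\lambda<\lambda^\circ$ with $\lambda L>2\beta/(2\beta+1)$. For $t\ge t_\varepsilon$,

$$
h^{-\beta}e^{-\lambda t/h}\le\varepsilon^{\lambda L-2\beta/(2\beta+1)}\to0 .
$$

Since $v$ and $m$ do not depend on $\lambda$, the claim follows from (3.4).

(b) Take $S\equiv s_0$ with $|s_0|\le c$ and $s_0\ne S_\circ^{(0)}$. Then $R=0$, so (3.3) gives $EY(t)=e^{\tau B}Y(0)$. Also,

$$
h^\beta Y(0)\to(S_\circ^{(0)}-s_0,0,\dots,0)^T\qquad\text{as }\varepsilon\to0 .
$$

Let $x$ be a root of $p$ with real part $-\lambda^\circ$, and let $w$ be the row vector $(x^{k-1},\dots,x,1)$. The definition of $B$ and the equation $p(x)=0$ give $wB=xw$. Therefore, with $\tau=L\log(1/\varepsilon)$,

$$
|w|\sqrt{\rho_\varepsilon(t_\varepsilon,S)}\ge|w\,EY(t_\varepsilon)|=e^{-\lambda^\circ\tau}|w\,Y(0)|
=\varepsilon^{\lambda^\circ(L-L^*)}\Big(|x|^{k-1}|S_\circ^{(0)}-s_0|+o(1)\Big).
$$

The right-hand side tends to infinity, since $x\neq0$ and $L<L^*$. □
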